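# A Nonlinear Idempotent Theorem for the Dual of the Maximum Entropy Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize entropy on the circle relative to a positive continuous prior, prescribing the Fourier coefficients of a positive continuous density on a symmetric set Λ of integers. The dual problem is attained by a continuous multiplier for all such data if and only if Λ differs from a periodic set Π by a finite set, and either Π ⊂ Λ or 0 ∉ Π. If Λ is not periodic up to a finite set, then for each prior the dual is attained only for a meagre set of densities. On an arbitrary compact abelian group, the dual is attained and stable near the uniform density if and only if Λ belongs to the coset ring.

---

The methods of Khinchin in statistical mechanics and of Kullback in statistics rest on one representation. The density of least relative entropy under linear constraints is the prior times the exponential of a combination of the constraint functions. Ben-Tal and Charnes [1] derived this from an unconstrained dual program, pairing measures with continuous functions. For finitely many continuous constraints on a compact space, strict feasibility implies that the dual is attained. Their paper ends by asserting that the theory carries over to constraints with values in a Hilbert space.

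The finite theory was completed by Borwein and Lewis [2] and by Csiszár and Matúš [3]. With infinitely many constraints, generalized multipliers exist in L¹ or Orlicz completions [4, 5], but ordinary multipliers can fail to exist [6]. Continuous multipliers are known for special systems, such as two marginals [7], and recent convergence theory for general systems takes boundedness of the logarithmic densities as a hypothesis [8]. These results do not say which infinite systems retain the theory of [1].

This paper answers that question for the trigonometric moment problem with an arbitrary symmetric set Λ of frequencies, positive continuous data and continuous multipliers (Theorems 1 and 2). For example, the dual is always attained if Λ consists of the even integers together with ±1, or of the odd integers other than ±1. It is not always attained if Λ consists of all integers other than ±1. For the primes or the squares, taken with both signs, it is attained only for a meagre set of densities. Theorem 3 treats all compact abelian groups under a stability hypothesis.

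For a quadratic objective the corresponding statement is the idempotent theorem of Helson [9] and Cohen [10]. The entropy problem does not reduce to it by linearization, because solvability of a nonlinear equation need not imply solvability of the linearized one. The map (xⱼ) ↦ (xⱼ³) is a bijection of ℓ³ onto ℓ¹, yet all its derivatives are compact. Lindenstrauss's linearization of nonlinear projections [11] requires global uniform continuity, whereas Theorems 1 and 2 assume no continuity of the solution map. We prove instead a form of Helson's theorem for nonlinear maps that are close to a projection in L² (Lemma 7).

Several ingredients are borrowed:

- averaging over translations, from Rudin [12];
- controlling Fourier coefficients through translation differences, from Beurling [13];
- transferring martingales to the circle by lacunary frequencies, as in Bourgain [14];
- using Freiman's theorem in idempotent problems, from Green and Sanders [15];
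- weak limits of characters, from Amemiya and Itô [16] and from [17].

The sections are as follows.

1. Statement of the problem.
2. Preliminaries from harmonic analysis.
3. Dual solutions and almost linear projections.
4. Ladders.
5. The structure of almost complemented sets.
6. A complete attainment theory on the circle.
7. The case of a compact abelian group.
8. Generalizations.

## 1. STATEMENT OF THE PROBLEM

Let G be a compact abelian group with Haar probability dt and dual group Γ. Let Λ = −Λ be a subset of Γ, and put Λ′ = Γ∖Λ. For E ⊂ Γ, write $L^p_E$ for the functions in $L^p$ with spectrum in E, and $P_E$ for the orthogonal projection onto $L^2_E$. Put $P=P_\Lambda$. Let V be the space of real continuous functions with spectrum in Λ.

The *data* are two strictly positive continuous functions, a prior c and a feasible density u. The primal and dual problems are

$$\text{(A)}\qquad \inf\Big\{\int \Big(q\log\frac qc-q\Big)dt:\ 0\le q\in L^1,\ \hat q=\hat u\text{ on }\Lambda\Big\},$$

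$$\text{(B)}\qquad \sup\Big\{\int (uv-ce^{v})\,dt:\ v\in V\Big\}.$$

Replacing c by c/e gives the functionals of [1]. Problem (A) is always strictly feasible.

**Lemma 1.** A function v ∈ V solves (B) if and only if

$$P(ce^v-u)=0.\tag{1}$$

There is at most one such v. It exists if and only if (A) has a strictly positive continuous solution, and then $q=ce^v$ is the only solution of (A).

*Proof.* The objective of (B) is strictly concave, and (1) says that its derivative vanishes. Trigonometric polynomials are dense in V, so $\int qv=\int uv$ for every feasible q. Moreover

$$q\log(q/c)-q\ge qv-ce^v,$$

with equality only at $q=ce^v$. Hence (1) makes $ce^v$ the unique solution of (A). Conversely, perturbing a positive continuous solution q by real trigonometric polynomials with spectrum in Λ′ gives log(q/c) ∈ V. ∎

## 2. PRELIMINARIES FROM HARMONIC ANALYSIS

The *coset ring* is the Boolean algebra generated by the cosets of subgroups of Γ. For Γ = ℤ it consists of the sets that differ from a periodic set by a finite set. The empty set counts as periodic.

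On 𝕋 = ℝ/ℤ we write $\mathrm e(t)=e^{2\pi it}$, and $\tau_s$ for translation by s. The de la Vallée Poussin kernel of order M has L¹ norm at most 3. Its Fourier coefficients lie in [0,1], equal 1 on [−M,M], and vanish outside (−2M,2M).

We use the following standard combination of the theorems of Balog–Szemerédi, Freiman and Szemerédi [18].

**Fact.** For every κ > 0 and L there is n₀ with the following property. Any set of n ≥ n₀ integers in which a₁ + a₂ = a₃ + a₄ has at least κn³ solutions contains a nonconstant arithmetic progression of length L.

**Lemma 2.** Let Λ be in the coset ring, and let w be continuous with 1/M ≤ w ≤ M. Then v ↦ P(wv) is an automorphism of V, and

$$\|v\|_\infty\le C(\Lambda,M)\,\|P(wv)\|_\infty .\tag{2}$$

Consequently the data for which (B) is attained form an open set, on which v is a real-analytic function of the data in the uniform norm.

*Proof.* The projection P is convolution with an idempotent measure $\mu=\sum_i a_i\gamma_i m_{H_i}$. The sum is finite, the $\gamma_i$ are characters, and the $m_{H_i}$ are Haar probabilities of closed subgroups. For a closed subgroup L put

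$$|f|_L=\sup_x\|f\|_{L^2(x+L)}.$$

We prove $|v|_L\le C\|P(wv)\|_\infty$ by downward induction over the finitely many sums L of the groups $H_i$. The empty sum L = {0} then gives (2).

If L has finite index in $L+H_i$ for some $H_i\not\subset L$, then $|v|_L\le C|v|_{L+H_i}$ and we are done.

Otherwise write μ = μ₀ + μ₁, where μ₀ collects the terms with $H_i\subset L$. Then |μ₁| vanishes on every coset of L. Restricting μ∗μ = μ to L shows that μ₀ is idempotent. Convolution with μ₀ is therefore an orthogonal projection Q on each L²(x+L). On that coset,

$$(I-Q)v=\mu_1*v,\qquad Q(wv)=P(wv)-\mu_1*(wv).$$

Jensen's inequality gives $|\mu_1*f|_L\le\sum_{H_i\not\subset L}|a_i|\,|f|_{L+H_i}$. By induction, both right-hand sides have norm at most $C\|P(wv)\|_\infty$. The step is completed by

$$M^{-1}\|v\|^2\le\langle wv,v\rangle=\langle Q(wv),v\rangle+\langle wv,(I-Q)v\rangle .$$

Estimate (2) holds uniformly along the segment from 1 to w, so the method of continuity gives invertibility. The last assertion is the implicit function theorem applied to (1). ∎

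## 3. DUAL SOLUTIONS AND ALMOST LINEAR PROJECTIONS

In Sections 3 to 6, G = 𝕋. Call E ⊂ ℤ *almost complemented* if for each ε > 0 there are A < ∞ and a map Φ from the closed unit ball of complex C(𝕋) into $L^\infty_E$ such that:

- (i) Φ(0) = 0 and $\|\Phi h\|_\infty\le A$;
- (ii) Φ commutes with translations and with multiplication by unimodular constants;
- (iii) $\Phi-P_E$ is ε-Lipschitz for the L² norm.

There is no restriction on the growth of A as ε → 0. Conjugating Φ by a character shows that every translate of E has the same property with the same constants.

**Lemma 3.** Fix c. If (B) is attained for a nonmeagre set of u, then Λ and Λ′ are almost complemented.

*Proof.* Write v(u) for the solution and $n(u)=u-ce^{v(u)}$. By (1), n(u) has spectrum in Λ′. For some M, the set where $\|v(u)\|_\infty\le M$ is nonmeagre. Constants C below depend only on c and M.

Let η > 0, and split the separable space V into countably many sets of diameter at most η. We obtain a set D on which $\|v(u)\|_\infty\le M$ and v varies by at most η, and whose closure contains a closed ball about some u₀ ∈ D. Put $q=ce^{v(u_0)}$. The operator Tf = P(qf) on $L^2_\Lambda$ has an inverse of norm at most C.

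Let Δ denote the difference between two points of D. Then $\Delta(ce^v)=w\Delta v$, where w ≥ 1/C and $\|w-q\|_\infty\le C\eta$. By (1),

$$P(w\Delta v)=P\Delta u.$$

Pairing with Δv gives $\|\Delta v\|_2\le C\|\Delta u\|_2$. Hence

$$\|\Delta v-T^{-1}P\Delta u\|_2+\|\Delta n-(I-qT^{-1}P)\Delta u\|_2\le C\eta\|\Delta u\|_2.$$

Thus v and n extend by L² continuity to the whole ball. The extensions keep this estimate, their spectral restrictions and their uniform bounds.

For a small fixed s > 0 and real h with |h| ≤ 1, set

$$\Psi_\Lambda h=\frac{v(u_0+sqh)-v(u_0)}s,\qquad \Psi_{\Lambda'}h=\frac{n(u_0+sh)-n(u_0)}s .$$

Extend these maps by Ψh = Ψ(Re h) + iΨ(Im h). Each $\Psi_E$ is bounded in $L^\infty_E$, and $\Psi_E-Q_E$ is Cη-Lipschitz in L², where

$$Q_\Lambda h=T^{-1}P(qh),\qquad Q_{\Lambda'}h=h-qT^{-1}Ph.$$

Each $Q_E$ is a bounded linear projection onto $L^2_E$. Now define

$$\Phi h=\iint \mathrm e(-y)\,\tau_{-x}\Psi_E\big(\mathrm e(y)\tau_xh\big)\,dx\,dy .$$

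This map satisfies (i) and (ii). The same average of $Q_E$ is the Fourier multiplier given by its diagonal entries, and this is $P_E$. So (iii) holds once Cη ≤ ε. ∎

**Lemma 4.** Let E be almost complemented, with constants ε and A. For a trigonometric polynomial K put $\sigma=P_EK$. Then there is f ∈ L² with

$$\|f\|_1\le A\|K\|_1,\qquad \|\sigma-f\|_2\le\varepsilon\|\sigma\|_2 .$$

*Proof.* Since Φh has spectrum in E,

$$\langle h,\sigma\rangle=\langle\Phi h,K\rangle-\langle\Phi h-P_Eh,\sigma\rangle.$$

By homogeneity, every continuous h satisfies

$$|\langle h,\sigma\rangle|\le A\|K\|_1\|h\|_\infty+\varepsilon\|\sigma\|_2\|h\|_2.$$

The Hahn–Banach theorem splits σ into a measure f of norm at most $A\|K\|_1$ and a function of L² norm at most $\varepsilon\|\sigma\|_2$. Then f ∈ L² as well. ∎

## 4. LADDERS

A *(J,R)-ladder* for E is a sequence of nonzero integers $\gamma_1,\dots,\gamma_J$, with $|\gamma_j|\ge R|\gamma_{j-1}|$ for j ≥ 2, such that the set

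$$\Big\{\gamma_j+\sum_{i<j}k_i\gamma_i:\ k_i\in\mathbb Z,\ |k_i|\le R\Big\}$$

lies in E for odd j and is disjoint from E for even j.

**Lemma 5.** If E is almost complemented, there are integers J and R such that no translate of E has a (J,R)-ladder.

*Proof.* Take ε = 1/20 and its constant A. Choose J so that

$$J/5-\varepsilon(3J+2)>4A\sqrt J.\tag{3}$$

*A martingale on $\mathbb T^J$.* Let $a=2\cdot1_{[-1/4,1/4]}$ and $K(\theta)=\prod_ja(\theta_j)$. Then

$$K=1+\sum_jK_j,\qquad K_j=(a(\theta_j)-1)\prod_{i<j}a(\theta_i).$$

Put $S_j=\sum_{i\le j}(-1)^{i+1}\mathrm e(\theta_i)$. Let $b_j$ be the indicator of the event that $|\theta_i|\le1/4$ and $|S_i|\le3\sqrt J$ for all i < j. Set

$$H_j=(-1)^{j+1}b_j\,\mathrm e(\theta_j),\qquad H=\sum_jH_j.$$

The function H is a stopped sum, and the $H_j$ are orthogonal. We have

$$|H|\le4\sqrt J,\qquad\|H_j\|_2\le2^{-(j-1)/2},\qquad\|K_j\|_2\le2^{(j-1)/2}.\tag{4}$$

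Under the probability K dθ the variables $\mathrm e(\theta_j)$ are independent with mean 2/π. Thus the mean of $S_j$ has modulus at most 1, and Kolmogorov's inequality gives $\int b_jK\ge3/4$. Since 3/(4π) > 1/5,

$$\operatorname{Re}\sum_{j\text{ odd}}\langle H_j,K\rangle>J/5.\tag{5}$$

Convolve all these functions with a product Fejér kernel of order R₀, chosen large enough to preserve (5). The bounds (4) persist, and K remains a probability density.

*Transfer to the circle.* Suppose a translate of E, again called E, has a (J,R)-ladder, where R is large in terms of J and R₀. Substitute $\theta_j=\gamma_jt$. The map $k\mapsto\sum k_i\gamma_i$ is injective on $[-R_0,R_0]^J\cap\mathbb Z^J$. Therefore (4), (5) and $\|K\|_1=1$ remain true. The spectrum of $K_j$ lies in $\{|k|\ge|\gamma_j|/2\}$, and the ladder property gives

$$P_EH=\sum_{j\text{ odd}}H_j.$$

Put $g=4\sqrt J\,\Phi\big(H/(4\sqrt J)\big)-P_EH$. By (i)–(iii),

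$$\|g\|_2\le2\varepsilon,\qquad\|g-\tau_sg\|_2\le\varepsilon\|H-\tau_sH\|_2 .$$

Let $0\le s\le2/|\gamma_j|$. Translation by s changes $\sum_{i<j}H_i$ by an amount that tends to zero uniformly as R → ∞. It changes $\sum_{i\ge j}H_i$ by at most $2\sqrt2\cdot2^{-(j-1)/2}$ in L². For large R, therefore,

$$\|g-\tau_sg\|_2\le3\varepsilon\,2^{-(j-1)/2}.$$

If $|k|\ge|\g_j|/2$ with $\g_j=\gamma_j$, the mean of $|\mathrm e(ks)-1|^2$ over these s exceeds 1. So the part of g with such frequencies has norm at most $3\varepsilon2^{-(j-1)/2}$, and $|\langle g,K_j\rangle|\le3\varepsilon$. It follows that

$$4A\sqrt J\ge\operatorname{Re}\langle P_EH+g,K\rangle\ge J/5-\varepsilon(3J+2),$$

contrary to (3). ∎

## 5. THE STRUCTURE OF ALMOST COMPLEMENTED SETS

**Lemma 6.** Let E be almost complemented. Let $x_n(k)=1_E(z_n+d_nk)$, where $z_n$ and $d_n\ne0$ are integers, and let $N_n\to\infty$. Then there is a periodic y: ℤ → {0,1} such that, along a subsequence, $x_n(k)=y(k)$ for all but $o(N_n)$ of the integers $k\in[1,N_n]$.

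*Proof.* Write N for $N_n$.

*Step 1: almost periodicity.* Apply Lemma 4 to the de la Vallée Poussin kernel of order 2N, with its frequencies moved by $k\mapsto z_n+d_nk$. We get a measure μ of norm at most 3A with

$$\sum_{|k|\le2N}|x_n(k)-\hat\mu(k)|^2\le8\varepsilon^2N.$$

Sample m independent points from |μ|/‖μ‖, as in Maurey's empirical method. This approximates each $\hat\mu(k)$ by a sum of m exponentials, with variance at most 9A²/m and coefficients of total modulus at most 3A.

Hence for each r ≥ 1 there is an exponential sum $s_{n,r}$ with

$$\sum_{|k|\le2N}|x_n(k)-s_{n,r}(k)|^2\le N/r.\tag{6}$$

Its number of terms and the bound on its coefficients depend only on r.

Form a point $\alpha_n$ of the compact group $\mathbb T^{\mathbb N}$ by listing first 1/(4N), then the frequencies of $s_{n,1},s_{n,2},\dots$. Fix an invariant metric on this group, and write ‖·‖ for the distance to 0. By (6), for every η > 0 there is ρ > 0, independent of n, such that

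$$|b|\le N,\ \|b\alpha_n\|<\rho\quad\Longrightarrow\quad\#\{k\in[1,N]:x_n(k+b)\ne x_n(k)\}\le\eta N.\tag{7}$$

Because of the first coordinate, the same hypothesis also forces |b| ≤ ηN when ρ is small enough.

Pass to a subsequence along which the two measures

$$\nu_n^i=\frac1N\sum_{1\le k\le N,\ x_n(k)=i}\delta_{k\alpha_n}\qquad(i=0,1)$$

converge weakly to $\nu^i$. Let $Y^i$ be the support of $\nu^i$.

*Step 2: the supports are disjoint.* Suppose ω lies in both. Take J and R from Lemma 5. We choose radii $1=\rho_J>\dots>\rho_0>0$ in descending order.

Given $\rho_j$, choose $\beta_j>0$ smaller than both the ν⁰-mass and the ν¹-mass of the open ball $B(\omega,\rho_j)$. Then choose $\rho_{j-1}$ so small that:

- $|\gamma|\le N$ and $\|\gamma\alpha_n\|<2\rho_{j-1}$ imply $JR|\gamma|\le\beta_jN/8$;
- (7) holds with $\rho=2JR\rho_{j-1}$ and $\eta=\beta_j/(4(2R+1)^J)$.

Fix a large n, and choose $k_0\in[1,N]$ with $k_0\alpha_n\in B(\omega,\rho_0)$. We select $\gamma_1,\dots,\gamma_J$ in turn, with $|\gamma_j|\le N$ and $\|\gamma_j\alpha_n\|<2\rho_j$.

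At stage j, at least $\beta_jN$ integers $k\in[1,N]$ satisfy $k\alpha_n\in B(\omega,\rho_j)$ and $x_n(k)\equiv j\pmod 2$. By (7), at most $\beta_jN/4$ of them have

$$x_n\Big(k+\sum_{i<j}k_i\gamma_i\Big)\ne x_n(k)$$

for some integers $|k_i|\le R$. At most $\beta_jN/4+1$ of them have $|k-k_0|\le\beta_jN/8$. Choose any remaining k and put $\gamma_j=k-k_0$.

Then $\gamma_j\neq0$, and $|\gamma_j|>R|\gamma_{j-1}|$ for j ≥ 2. So $d_n\gamma_1,\dots,d_n\gamma_J$ is a (J,R)-ladder for $E-z_n-d_nk_0$. This contradicts Lemma 5.

*Step 3: periodicity.* Choose ρ > 0 so that the distance between Y⁰ and Y¹ exceeds 3ρ. Cover $\mathbb T^{\mathbb N}$ by L sets of diameter less than ρ/2. The pigeonhole principle gives at least N/(2L) integers $b\in[0,N/2]$ with $\|b\alpha_n\|<\rho/2$. It also gives $d\in[1,L]$ with $\|d\alpha_n\|<\rho/2$. Along a subsequence, d is constant.

For any $k\in[1,N]$, either all the numbers k + b or all the numbers k − b lie in [1,N]. So the ball $B(k\alpha_n,\rho/2)$ has $(\nu_n^0+\nu_n^1)$-mass at least 1/(2L). By weak convergence, for large n every such $k\alpha_n$ lies within ρ of some $Y^i$. This index i is unique; call it $y_n(k)$.

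The separation of the supports gives $y_n(k+d)=y_n(k)$ whenever both are defined. If $x_n(k)\ne y_n(k)$, then $k\alpha_n$ is at distance at least 2ρ from $Y^{x_n(k)}$. By weak convergence this happens for only o(N) values of k. There are finitely many d-periodic patterns, so a last subsequence completes the proof. ∎

**Lemma 7.** If Λ and Λ′ are almost complemented, then Λ belongs to the coset ring.

*Proof.* We first show that there is L ≥ 2 with the following property:

> (∗) No two-sided arithmetic progression has both L consecutive terms in Λ and L consecutive terms in Λ′.

If (∗) fails for L, slide a window of L terms from one run to the other. Some position of the window contains exactly $\lfloor L/\sqrt2\rfloor$ points of Λ. Failure for every L would contradict Lemma 6, because periodic sequences have rational density.

Next apply Lemma 6 to the intervals [−n,n]. After fixing the residue of n modulo the period, we get a periodic set Π such that the symmetric difference Λ△Π has lower density zero.

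Suppose Λ△Π is infinite. Then there are a residue class Z and E ∈ {Λ, Λ′} such that F = E ∩ Z is infinite and has lower density zero. Put $F_M=F\cap[-M,M]$. Since $|F_M|$ grows at most linearly, there are arbitrarily large M with $|F_{2M}|\le4|F_M|$.

Let K be the de la Vallée Poussin kernel of order M with its coefficients restricted to Z. Restriction to a residue class is convolution with a measure of norm one, so $\|K\|_1\le3$. The function $\sigma=P_EK$ satisfies $1_{F_M}\le\hat\sigma\le1_{F_{2M}}$. Lemma 4 with ε = 1/2 and Hölder's inequality give

$$\tfrac12\|\sigma\|_2^2\le|\langle f,\sigma\rangle|\le\|f\|_1^{1/2}\|f\|_2^{1/2}\|\sigma\|_4\le\big(\tfrac92A\|\sigma\|_2\big)^{1/2}\|\sigma\|_4 .$$

The number of solutions of a₁ + a₂ = a₃ + a₄ in $F_{2M}$ is therefore at least

$$\|\sigma\|_4^4\ge\frac{|F_M|^3}{324A^2}\ge\frac{|F_{2M}|^3}{64\cdot324A^2}.$$

By the Fact in Section 2, F contains L consecutive terms of a progression. The whole two-sided progression lies in Z. As F has lower density zero, this progression also has L consecutive terms outside F, and hence outside E. This contradicts (∗). ∎

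## 6. A COMPLETE ATTAINMENT THEORY ON THE CIRCLE

**Theorem 1.** Let Λ = −Λ ⊂ ℤ, and fix a strictly positive continuous prior c. Let 𝒮 be the set of strictly positive continuous u for which (B) is attained. In the uniform norm:

- (a) if Λ is periodic up to a finite set, then 𝒮 is nonempty and open, and the multiplier depends real-analytically on u;
- (b) for every other Λ, 𝒮 is meagre.

*Proof.* We have c ∈ 𝒮, so (a) follows from Lemma 2. Part (b) follows from Lemmas 3 and 7. ∎

In case (b), Lemma 1 shows that for generic u the primal problem has no positive continuous solution. The next theorem decides when attainment holds for all data.

**Theorem 2.** Let Λ = −Λ ⊂ ℤ. Problem (B) is attained for all strictly positive continuous c and u if and only if Λ differs from a periodic set Π by a finite set and

$$\Pi\subset\Lambda\quad\text{or}\quad0\notin\Pi.\tag{8}$$

In that case the multiplier is a real-analytic function of (c,u).

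*Proof.* By Theorem 1 we may assume that Λ△Π is finite, where Π has period k. Necessarily Π = −Π.

*Sufficiency.* We first prove an a priori bound. Suppose 1/M ≤ c, u ≤ M, and let v solve (B), with $q=ce^v$. Constants depend only on M and Λ.

Comparison with v = 0 gives $\int(ce^v-uv)\le\int c$. Hence $\|v\|_1+\|q\|_1\le C$. Put

$$v_0=P_\Pi v,\qquad b=P_\Pi(q-u).$$

The functions v − v₀ and b have spectrum in the finite sets Λ∖Π and Π∖Λ respectively. Both are therefore uniformly bounded by C.

If Π ⊂ Λ, then b = 0, and we put U = u. If 0 ∉ Π, we put $U=u+b+\|b\|_\infty$. In either case 1/M ≤ U ≤ C, and q − U has no frequency in Π. The product v₀(q − U) then has no frequency in kℤ. Thus for every t,

$$\sum_{j=0}^{k-1}\big[v_0\,(c_1e^{v_0}-U)\big](t+j/k)=0,\qquad c_1=ce^{v-v_0}.$$

Both c₁ and U lie between positive constants. So $y\mapsto y(c_1e^y-U)$ is uniformly bounded below, and tends uniformly to +∞ as |y| → ∞. This bounds v₀, and hence v.

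Now let $u_s=(1-s)c+su$ for 0 ≤ s ≤ 1. The set of s for which (B) is attained contains 0 and is open by Lemma 2. Any two solutions satisfy

$$P\big(w(v_s-v_{s'})\big)=P(u_s-u_{s'}),$$

with w continuous and between fixed positive constants. By (2), $s\mapsto v_s$ is Lipschitz in the uniform norm. The set is therefore also closed, and so contains 1. Analyticity is part of Lemma 2.

*Necessity.* Suppose 0 ∈ Π and a ∈ Π∖Λ. Let $W\subset\mathbb R^k$ consist of the vectors $(f(j/k))_{0\le j<k}$, where f is a real trigonometric polynomial with spectrum in Π. The space $W^\perp$ arises in the same way from spectra outside Π ∪ Λ, since Λ∖Π is finite.

The space W contains the constant vectors and the nonzero vector $g=(\cos(2\pi aj/k))_j$. So the cone $W\cap\mathbb R^k_+$ spans W, and one of its extreme rays has a generator m with ⟨m,g⟩ ≠ 0. Let Z be the support of m.

By extremality, every vector of W supported in Z is a multiple of m. Hence no nonzero vector supported in Z is orthogonal to $W^\perp+\mathbb Rg$. Equivalently, this space restricts onto $\mathbb R^Z$. There is therefore a real trigonometric polynomial n, with spectrum in Λ′, such that n(j/k) = 1 for all j ∈ Z.

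Choose a real trigonometric polynomial m(t) with spectrum in Π and $m(j/k)=m_j$. Set

$$v_1(t)=m(t)\log|1-\mathrm e(kt)|,\qquad q=e^{v_1}.$$

The logarithm has spectrum in kℤ, so $v_1\in L^2_\Pi$. At j/k the function v₁ tends to −∞ if j ∈ Z, and to 0 otherwise. Thus q extends continuously and vanishes exactly at the points j/k with j ∈ Z. For small η > 0, the function u = q + ηn is strictly positive.

Put v = Pv₁ and $c=e^{v_1-v}$. As v₁ − v is a trigonometric polynomial, c is positive and continuous. The unbounded function $v\in L^2_\Lambda$ satisfies (1). If some v′ ∈ V also satisfied (1), we would have

$$\int c\,(e^v-e^{v'})(v-v')\,dt=0.$$

This forces v = v′ almost everywhere, which is impossible. ∎

## 7. THE CASE OF A COMPACT ABELIAN GROUP

On a general group we assume a weak form of stability: a single estimate, on a single neighbourhood of the uniform density.

**Theorem 3.** Let G be a compact abelian group and Λ = −Λ ⊂ Γ. The following are equivalent.

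- (a) Λ belongs to the coset ring.
- (b) The data for which (B) is attained form an open set, on which the multiplier is real-analytic in the uniform norm.
- (c) There is δ ∈ (0,1) with the following property. For every real trigonometric polynomial h with $\|h\|_\infty\le\delta$, Problem (B) is attained for (c,u) = (1, 1+h) and for (c,u) = (eʰ, 1), and both primal solutions satisfy $\|\log q\|_\infty\le1/100$.

*Proof.* Lemma 2 gives (a) ⇒ (b), and (b) ⇒ (c) is immediate. Assume (c).

*Step 1: two measures.* Let $\|f\|_W=\sum|\hat f(\gamma)|$ be the Wiener algebra norm. Take E ∈ {Λ, Λ′} and h as in (c), with $\|P_Eh\|_W\le0.1$. According as E = Λ or E = Λ′, consider the equation

$$f=P_Eh-P_E(e^f-1-f)\qquad\text{or}\qquad f=P_Eh+P_E\big(f-\log(1+f)\big).$$

On the real ball $\|f\|_W\le0.2$, each nonlinear term has norm at most 0.024 and Lipschitz constant at most 1/4. So there is a fixed point f.

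By Lemma 1, $q=e^f$ in the first case and q = 1 + f in the second solve the two problems in (c). Hence $\|f\|_\infty\le0.011$ and $|P_Eh(0)|\le0.04$. By homogeneity, every real trigonometric polynomial satisfies

$$|P_Eh(0)|\le0.4\,\|P_Eh\|_W+(0.04/\delta)\|h\|_\infty .$$

Split this functional by the Hahn–Banach theorem, and test on h = Re(zγ) with |z| = 1. We obtain a measure $\mu_E$ with

$$\Big|\int\gamma\,d\mu_E-1\Big|\le0.4\quad(\gamma\in E),\qquad\int\gamma\,d\mu_E=0\quad(\gamma\notin E).\tag{9}$$

*Step 2: limits of characters.* Let $\lambda=|\mu_\Lambda|+|\mu_{\Lambda'}|$, and let S be the weak-star closure of Γ in $L^\infty(\lambda)$. It is a compact semigroup, closed under conjugation, with separately continuous multiplication. By (9), $1_\Lambda$ extends to a continuous function φ: S → {0,1}, and

$$\|\chi-\chi'\|_{L^1(\lambda)}<\tfrac12\quad\Longrightarrow\quad\varphi(\chi\xi)=\varphi(\chi'\xi)\ \text{ for all }\xi\in S.\tag{10}$$

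For χ ∈ S put $p_\chi=1_{\{|\chi|=1\}}=\lim_k|\chi|^{2k}$, an idempotent of S. We claim that

$$\varphi(\chi)=\varphi(\chi p_\chi).\tag{11}$$

Choose E with $\int\chi\,d\mu_E\ne0$. If (11) fails, then (9) and continuity give $\int\chi|\chi|^{2k}d\mu_E=0$ for all k at least some k₀ ≥ 1. Therefore

$$\int\chi\,\big(1-(1-|\chi|^2)^m\big)^{k_0}d\mu_E=0\qquad\text{for all }m.$$

Letting m → ∞ gives $\int\chi\,d\mu_E=0$, a contradiction.

*Step 3: finitely many idempotents matter.* For an idempotent p ∈ S write $T_p\psi(\chi)=\psi(\chi p)$. Call p *essential* if $T_f\varphi\ne T_p\varphi$ for every idempotent f < p in S.

For any p, the idempotents f ≤ p with $T_f\varphi=T_p\varphi$ are closed under products and decreasing limits. They therefore have a least element, which is the only essential one among them.

Suppose there were distinct essential idempotents p₁, p₂, …. Take limits along a free ultrafilter, and let "most j" refer to that ultrafilter. Put $\chi=\lim p_j$ and $p=p_\chi$.

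If $p_jp<p_j$ for most j, choose $\zeta_j\in p_jS$ with $\varphi(\zeta_j)\ne\varphi(\zeta_jp)$. The limit ζ satisfies φ(ζ) ≠ φ(ζp) and |ζ| ≤ χ. But then $p_\zeta\le p$, and by (11) both values equal $\varphi(\zeta p_\zeta)$. This is impossible.

So $p_j\le p$ for most j. It follows that χ = p and that $p_j\to p$ in L¹(λ). By (10), $T_{p_j}\varphi=T_p\varphi$ for most j, contrary to the uniqueness just noted. Hence the set ℰ of essential idempotents is finite.

*Step 4: cosets.* The function φ is the sum, over subsets ℐ of ℰ, of the continuous integer-valued functions

$$\psi=\prod_{f\in\mathcal I}T_f\prod_{f\in\mathcal E\setminus\mathcal I}(I-T_f)\,\varphi .$$

Each ψ inherits (10) and (11). Fix ℐ and let p be the product of its elements, so that $T_p\psi=\psi$.

Suppose χ ∈ pS and ψ(χ) ≠ 0. Take the essential idempotent $g\le p_\chi$ with $T_g\varphi=T_{p_\chi}\varphi$. Then

$$T_g\psi(\chi)=\psi(\chi p_\chi)=\psi(\chi)\ne0,$$

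so g ∈ ℐ. Thus $p\le g\le p_\chi\le p$, which means |χ| = p.

The weak-star compact set {χ ∈ pS : ψ(χ) ≠ 0} therefore lies on a sphere of L²(λ), and so is compact in norm. Cover it by finitely many sets of L¹(λ)-diameter less than 1/2. If γp and γ′p lie in the same set, then by (10) γ − γ′ is a period of ψ on Γ.

Thus $\psi|_\Gamma$ is supported on finitely many cosets of its group of periods. Summing over ℐ expresses $1_\Lambda$ as a finite integer combination of indicators of cosets. This proves (a). ∎

## 8. GENERALIZATIONS

The dichotomy in Theorem 1 does not depend on the exponential. For a general convex integrand, the optimality equation involves the derivative ψ of its conjugate.

**Proposition.** Let Λ = −Λ ⊂ ℤ. Let ψ be C¹ on an open interval Y, with ψ′ > 0, and let g: 𝕋 → Y be continuous. Consider the real u ∈ C(𝕋) for which

$$P\big(\psi(g+v)-u\big)=0$$

has a solution v ∈ V such that g + v takes values in Y. This set is nonempty and open if Λ is in the coset ring, and is meagre otherwise.

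*Proof.* Strict monotonicity of ψ gives uniqueness. The set contains ψ(g), and in the coset ring case it is open by Lemma 2 and the implicit function theorem.

For the other case, make three changes in the proof of Lemma 3. Replace the condition $\|v\|_\infty\le M$ by the condition that g + v takes values in a fixed compact subinterval of Y. Put $q=\psi'(g+v(u_0))$ and $n(u)=u-\psi(g+v(u))$. Replace Cη by a constant times the modulus of continuity of ψ′ at η. The proof then goes through, and Lemma 7 applies. ∎

This covers Burg's entropy, the Fermi–Dirac entropy and the power entropies, for solutions that stay in the interior of the domain.

Two questions are left open. Theorem 3 assumes the stability estimate (c), and we have not shown that attainment alone forces the coset ring on groups other than the circle. Nor have we determined the analogue of condition (8) for those groups.
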